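# The Sharp Logarithmic Neyman Regret of Adaptive Estimation of the Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment aims to estimate the Average Treatment Effect (ATE) as accurately as if the Neyman allocation were known. For bounded outcomes with fixed conditional means and variances, Neopane, Ramdas and Singh (2025) bound the Neyman regret by $\widetilde O((\sigma_1-\sigma_0)^{-2}+\underline\pi^{-2}\log T)$, where $\underline\pi$ is the smaller Neyman proportion. In the same model, we give an algorithm that uses the horizon and has regret $K^\star\log T+O(\underline\pi^{-2}\sqrt{\log T})$ after an explicit burn-in. The constant $K^\star$ has a closed form and is below $1/4$ on every instance. We prove that no design and no estimator, biased or not, has a smaller constant in the local minimax sense. We also show that designs that do not know the horizon cannot avoid the factor $\underline\pi^{-2}$.

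## 1 Introduction

The accuracy of an ATE estimate depends on how units are divided between treatment and control. The best division is proportional to the standard deviations $\sigma_1,\sigma_0$ of the outcomes. These must be learned during the experiment, and the Neyman regret measures the cost of learning them.

Neopane et al. (2025) study this cost without assuming independent outcomes. They fix only the conditional means and variances. Their main theorem states that the algorithm OPTrack has, with high probability, regret

$$\widetilde O\big((\sigma_1-\sigma_0)^{-2}+\underline\pi^{-2}\log T\big),\tag{1}$$

where $\widetilde O$ hides doubly logarithmic factors. The first term diverges on balanced problems and the second on unbalanced ones. They give no lower bound.

We determine the optimal coefficient of $\log T$ in this model. The main idea is that the order of sampling matters. If one arm is played in a long block before the other, only the second arm's variance has to be learned online, and the experimenter can choose which arm that is.

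**Contributions.**

1. We introduce LeadFollow, whose finite-sample regret bound has no gap term and has leading term $K^\star\log T$. For outcomes in $[0,1]$ with means $\mu_a$,
$$K^\star=\frac{(\sigma_0+\sigma_1)^2}{16}\min_{a}\Big(\frac1{\sigma_a^2}-\frac1{\mu_a(1-\mu_a)}\Big)<\frac14 .$$
2. We prove a lower bound with the same constant over all designs and estimators, and a lower bound of order $\underline\pi^{-2}\log T$ for designs that do not use the horizon.

**Organization.** Section 2 discusses the literature and Section 3 sets up the problem. Section 4 describes the algorithm and Section 5 states the guarantees. The proofs are in the appendices.

## 2 Prior and Related Works

Allocation in proportion to standard deviations is due to Neyman (1934). Its adaptive versions have been studied in causal inference, sequential analysis and Monte Carlo integration.

### 2.1 Prior Work

Hahn et al. (2011), Kato et al. (2020) and Cook et al. (2024) establish first-order efficiency of adaptive designs. Dai et al. (2023) introduce Neyman regret for fixed potential outcomes. In that setting, Noarov et al. (2025) obtain logarithmic regret against an inverse-probability-weighting benchmark, and Chen et al. (2025) find the minimax rate for augmented estimators. Neopane et al. (2024) prove logarithmic regret against the inverse-probability-weighting benchmark for random outcomes.

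The closest work is Neopane et al. (2025), whose model and efficient benchmark we adopt. For i.i.d. units, Zhao (2023), Li et al. (2024) and Li and Simchi-Levi (2026) analyze batched designs. The last of these identifies the second-order rate up to logarithmic factors. We determine the logarithmic term and its constant, and do not assume independence.

### 2.2 Related Works

Carpentier and Munos (2011) allocate samples using upper confidence bounds on standard deviations, as our fallback step does. Yu et al. (2019) prove, in our normalization, bounds of $O(\log T)$ and $\Omega(1)$ for the allocation criterion $\sum_a\sigma_a^2/N_a$. For independent normal samples, second-order analyses go back to Robbins et al. (1967) and Ghosh and Mukhopadhyay (1980), and three-stage sampling to Hall (1981). There, unknown variances cost a bounded number of observations. This is consistent with our lower bound, which uses dependent outcomes.

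The lower bound builds on three existing ideas:

- The integration by parts behind the van Trees inequality (Gill and Levit, 1995). See Tsang (2020) for its vector-field form and Bacharach et al. (2019) for versions conditional on the data.
- The observation of Robbins and Siegmund (1974) that a scaled two-sample contrast behaves like Brownian motion in the clock $N_0N_1/(N_0+N_1)$.
- The mixed parametrization of exponential families (Barndorff-Nielsen, 1978).

Lemma D.1 is a case of the theory of canonical moments (Dette and Studden, 1997). We include a direct proof.

## 3 Background

**Problem Setup.** In round $t\le T$, the algorithm chooses a treatment probability in $[0,1]$ from the history $\mathcal F_{t-1}$, draws $A_t\in\{0,1\}$, and observes $R_t(A_t)$. The potential outcomes $R_t(0),R_t(1)$ lie in $[0,1]$ and are independent of $A_t$ given $\mathcal F_{t-1}$. They satisfy

$$\mathbb E[R_t(a)\mid\mathcal F_{t-1}]=r^\star(a),\qquad \mathbb V[R_t(a)\mid\mathcal F_{t-1}]=\sigma_a^2>0 .$$

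An *environment* $\nu$ is any sequence of conditional laws with these properties. In particular, higher moments may depend on past actions and outcomes. The algorithm outputs a function $\widehat\Delta$ of the history as its estimate of $\Delta=r^\star(1)-r^\star(0)$.

**Neyman Allocation and Regret.** Let $\Sigma=\sigma_0+\sigma_1$. The Neyman proportions $\pi_a=\sigma_a/\Sigma$ give variance $\Sigma^2/T$. In the cumulative normalization of (1), the regret is

$$\mathfrak R_T=T^2\,\mathbb E(\widehat\Delta-\Delta)^2-T\Sigma^2 .$$

**Notation.** To make the arms symmetric, put $X_t=R_t(1)$ if $A_t=1$ and $X_t=1-R_t(0)$ otherwise. The corresponding means are $\mu_1=r^\star(1)$ and $\mu_0=1-r^\star(0)$, so $\Delta=\mu_0+\mu_1-1$. The residuals $z_t=(X_t-\mu_{A_t})/\sigma_{A_t}$ have conditional mean $0$ and variance $1$. Define

$$s_a=\frac{\sigma_a^2}{\mu_a(1-\mu_a)},\qquad \kappa_a=\frac{1-s_a}{16\sigma_a^2},\qquad c_a=\frac{s_a}2+(1-s_a)\mu_a,\qquad K^\star=\Sigma^2\min_a\kappa_a .$$

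Let $\underline\sigma=\min_a\sigma_a$ and $\underline\pi=\min_a\pi_a$. The symbols $C,\lesssim,\asymp$ involve only universal constants.

## 4 The LeadFollow Algorithm

### 4.1 Preliminaries

This subsection is motivation and is not used in the proofs.

**The cost of learning weights.** Consider an estimator $T^{-1}\sum_t\beta_tX_t-1$ whose weights are predictable and sum to $T$ within each arm. Its regret is $\mathbb E\sum_t(\sigma_{A_t}\beta_t-\Sigma)^2$. The weights therefore have to track the standard deviations. Estimating $\sigma_a$ from $i$ observations has worst-case squared relative error about $\kappa_a/i$. When the arms are interleaved, the arm with the smaller variance typically dominates the cost, which gives $\underline\pi^{-2}\log T$.

**What ordering changes.** Suppose a *leader* arm is played first in a long block. Its outcomes can share one weight, and its variance is accurately known when the block ends. Only the relative weights of the *follower* arm are then learned online.

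The common scale of the weights must now be set afterwards. This creates terms $\mathbb E[(\sum_{s<t}z_s)z_t^3]$ in the regret. They vanish for i.i.d. outcomes, but can have order $\sqrt t$ when skewness reacts to the past. We cancel them with empirical third moments.

### 4.2 LeadFollow

**Main Algorithm.** Let $T\ge32$ and $w_k=10\sqrt{(\log T)/k}$.

1. **Pilot.** For $m=1,2,\dots$, play each arm once. Let $\tilde\mu_a,\tilde\sigma_a^2$ be the empirical means and variances (with divisor $m$), and let $u_a=\tilde\sigma_a+w_m$. If $8m(u_0+u_1)\ge Tw_m$, go to the fallback. Otherwise, if $\min_a\tilde\sigma_a\ge10w_m$, go to step 2.

2. **Ordered blocks.** Compute the plug-in values $\tilde\kappa_a,\tilde c_a$ and $\tilde\pi=\min_a\tilde\sigma_a/(\tilde\sigma_0+\tilde\sigma_1)$. Let the follower $f$ minimize $\tilde\kappa_a$, and let $\ell$ be the other arm. With $n=\lfloor T\tilde\pi/4\rfloor$, play $\ell$ for $n$ rounds and then $f$ for $n$ rounds. Call the outcomes $X_{a,1},\dots,X_{a,n}$, and define the weighted average
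$$\langle\varphi\rangle_a=\frac1{n-m}\sum_{i=m}^{n-1}\bar\varphi_{a,i},\qquad \bar\varphi_{a,i}=\frac1i\sum_{k\le i}\varphi(X_{a,k}).$$

3. **Completion.** Let $\hat\sigma_a$ be the projection of $\langle(X-\langle X\rangle_a)^2\rangle_a^{1/2}$ onto $[0.8\tilde\sigma_a,1.2\tilde\sigma_a]$, and let $\hat\Sigma=\hat\sigma_0+\hat\sigma_1$. Use the remaining rounds to bring the total counts to $N_\ell=\lfloor T\hat\sigma_\ell/\hat\Sigma\rfloor$ and $N_f=T-N_\ell$.

4. **Estimate.** With $\phi(x)=x^2-(\tilde c_f+\frac12)x$, set
$$\hat\gamma_a=\frac{\langle(X-\langle X\rangle_a)^3\rangle_a}{\hat\sigma_a^3},\qquad \hat{\mathcal K}=\frac1{2\hat\sigma_f^3}\sum_{i=m+1}^nX_{f,i}\big(\bar\phi_{f,i-1}-\langle\phi\rangle_f\big).$$
Let $\bar X_a$ be the mean of all $N_a$ outcomes of arm $a$. Return the projection onto $[-1,1]$ of
$$\bar X_0+\bar X_1-1+\frac{\hat\sigma_f(\hat\gamma_\ell-\hat\gamma_f)-\hat\Sigma\hat{\mathcal K}}{T}.\tag{2}$$

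**Fallback.** Give $\lceil(T-2m-2)u_1/(u_0+u_1)\rceil$ of the remaining rounds to arm 1 and the rest to arm 0. Return the difference of the mean rewards in these rounds.

The algorithm is well defined. Since $u_0+u_1\ge2w_m$, the pilot stops with $m\le\lceil T/16\rceil$. On reaching step 2 we have $80m<T\tilde\pi$. Hence $n\ge20m$ and $N_a\ge\frac23T\tilde\pi-1\ge n+m$.

**Interpretation as Reweighting.** The estimate (2) is the difference in means plus two corrections. To first order, $\hat{\mathcal K}$ weights each follower outcome by the inverse of a running estimate of $\sigma_f$. The skewness term offsets the effect of choosing the final counts after seeing both blocks.

## 5 Results

The upper bound follows from one lemma for the pilot and one for the later phases. Let $\mathcal E$ be the event that $|\tilde\sigma_a-\sigma_a|\le w_k$ for both arms at every pilot step $k\le m$. Let $\mathcal B$ be the event that step 2 is reached. Write $\mathfrak R_T^{\rm pil}$ for the regret with the expectation taken conditionally on the pilot.

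**Lemma 5.1.** *We have $\mathbb P(\mathcal E^c)\le4T^{-3}$, and $m\lesssim\underline\sigma^{-2}\log T$ on $\mathcal E$. Moreover:*

- *On $\mathcal E\cap\mathcal B$, we have $m\ge\underline\sigma^{-2}\log T$, $n\asymp\underline\pi T$ and $0.9\tilde\sigma_a\le\sigma_a\le1.1\tilde\sigma_a$.*
- *On $\mathcal E\setminus\mathcal B$, we have $T\lesssim\log T/(\underline\pi\,\underline\sigma^2)$ and $\mathfrak R_T^{\rm pil}\lesssim\underline\pi^{-2}\log T$.*

The next lemma shows that only the follower contributes to the leading term. Let $P_a$ be the sum of the pilot residuals of arm $a$, and put $P=P_0+P_1$ and $\zeta=1+(|P_0|+|P_1|)/\sqrt m$.

**Lemma 5.2.** *On $\mathcal E\cap\mathcal B$, with $\kappa'=\big(\sqrt{\kappa_f}+|\tilde c_f-c_f|/(2\sigma_f)\big)^2$,*

$$\Sigma^{-2}\mathfrak R_T^{\rm pil}\le\kappa'\log T+(P^2-2m)+C\zeta^2\underline\sigma^{-2}\sqrt{\log T}.$$

Averaging over the pilot gives the main result.

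**Theorem 5.3.** *There is a universal constant $C$ such that, for every environment and every $T\ge32$, LeadFollow satisfies $\mathfrak R_T\le C\underline\pi^{-2}\log T$. If $T\ge C\log T/(\underline\pi\,\underline\sigma^2)$, then*

$$\boxed{\ \mathfrak R_T\le K^\star\log T+C\,\underline\pi^{-2}\sqrt{\log T}.\ }$$

Here $K^\star<\Sigma^2/(16\max_a\sigma_a^2)\le1/4$. If either arm has $\{0,1\}$-valued outcomes, then $K^\star=0$ and the regret is $O(\sqrt{\log T})$. In all other cases, the next theorem shows that the leading term is sharp.

**Theorem 5.4.** *Fix means and standard deviations with $0<\sigma_a^2<\mu_a(1-\mu_a)$ for both arms. Let $\mathcal V$ consist of all environments whose means and standard deviations lie in a given neighborhood of these values.*

*(a) Every sequence of algorithms satisfies*

$$\liminf_{T\to\infty}\ \sup_{\nu\in\mathcal V}\frac{\mathfrak R_T}{\log T}\ge K^\star .$$

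*(b) If the same allocation rule is used for all horizons, then for any estimators,*

$$\limsup_{T\to\infty}\ \sup_{\nu\in\mathcal V}\frac{\mathfrak R_T}{\log T}\ge\Sigma^2(\pi_0\kappa_1+\pi_1\kappa_0).$$

As the neighborhood shrinks, Theorems 5.3 and 5.4(a) identify $K^\star$ as the local minimax constant. The universal bound $1/4$ is also sharp, because $K^\star=1/4-\sigma^2$ when both means are $1/2$ and $\sigma_0=\sigma_1=\sigma$.

**Comparison with OPTrack.** At every horizon, Theorem 5.3 removes the gap term and the doubly logarithmic factors from (1). It also bounds the mean squared error itself, with no excluded failure event. After the burn-in, the coefficient of $\log T$ falls from order $\underline\pi^{-2}$ to less than $1/4$.

This last gain requires the horizon, which OPTrack does not use. If the arm with the smaller variance has $s_a\le1/2$, the constant in Theorem 5.4(b) is at least $\underline\pi^{-2}/64$. LeadFollow also differs from OPTrack in using deterministic blocks and an estimator that need not be unbiased.

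## 6 Conclusion

When only conditional means and variances are fixed, the local minimax Neyman regret has leading term $K^\star\log T$. It is attained by sampling the arms in order and correcting for skewness. We have not optimized the remainder or run simulations, so we make no claim of an empirical advantage in small samples.

### 6.1 Future Work

We do not know the optimal order of the remainder in Theorem 5.3, and we have not shown that the constant in Theorem 5.4(b) is attained. Extensions to several arms and to covariates also remain open.

## 7 Impact Statement

These results are theoretical. Block assignment relies on the assumption that conditional means do not change over time, which should be examined before the design is used in a trial.

## Appendix A: Analysis of LeadFollow

**Preliminaries.** Put $h=1/\underline\sigma$. Then $|z_t|\le h$, $\mathbb E[z_t^4\mid\mathcal F_{t-1}]\le h^2$ and $\Sigma^2h^2=\underline\pi^{-2}$. Notation introduced in an appendix is local to it.

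### A.1 Proof of Theorem 5.3

The output lies in $[-1,1]$, so $\mathcal E^c$ contributes at most $16/T$ to the regret.

By Lemma 5.1, there is a deterministic $m_+\lesssim h^2\log T$ with $m\le m_+$ on $\mathcal E$. Also $m\ge h^2\log T$ on $\mathcal E\cap\mathcal B$. Let

$$\omega_a=\sigma_a^{-2}\big(|\tilde\mu_a-\mu_a|+|\tilde\sigma_a^2-\sigma_a^2|\big).$$

Both $X-\mu_a$ and $(X-\mu_a)^2-\sigma_a^2$ are conditionally centered, with conditional variance at most $\sigma_a^2$. Optional stopping at $m\wedge m_+$ gives

$$\mathbb E[P_a^2;\mathcal E]\le m_+,\qquad \mathbb E[\zeta^2;\mathcal E\cap\mathcal B]\lesssim1,\qquad \mathbb E[\omega_a;\mathcal E\cap\mathcal B]\lesssim\frac{\sqrt{m_+}}{\sigma_ah^2\log T}\lesssim\frac1{\sqrt{\log T}}.$$

On $\mathcal E\cap\mathcal B$ we have $\tilde\mu_a(1-\tilde\mu_a)\ge\tilde\sigma_a^2\asymp\sigma_a^2$ and $\mu_a(1-\mu_a)\ge\sigma_a^2$. Hence $|\tilde\kappa_a-\kappa_a|\lesssim h^2\omega_a$ and $|\tilde c_a-c_a|\lesssim\min\{1,\omega_a\}$. The choice of $f$ then gives

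$$\kappa'\le\min_a\kappa_a+Ch^2(\omega_0+\omega_1).$$

By Lemma 5.2, the event $\mathcal E\cap\mathcal B$ contributes at most

$$K^\star\log T+C\underline\pi^{-2}\sqrt{\log T}+\Sigma^2\,\mathbb E[P^2-2m;\mathcal E\cap\mathcal B].$$

The last expectation is at most $4m_+$. Together with the fallback bound in Lemma 5.1, this proves the first claim.

After the burn-in, Lemma 5.1 gives $\mathcal E\subseteq\mathcal B$. Since $\mathbb E[P^2-2m]=0$ and $P^2-2m\ge-T$, the last expectation is then at most $T\,\mathbb P(\mathcal E^c)$. This proves the second claim. ∎

### A.2 Proof of Lemma 5.1

The probability bound is Lemma C.1. Work on $\mathcal E$. If $m>1$, the pilot continued at step $m-1$, so $\underline\sigma<11w_{m-1}$. Thus $m\lesssim h^2\log T$.

On $\mathcal B$ we have $|\tilde\sigma_a-\sigma_a|\le\tilde\sigma_a/10$ and $\underline\sigma\ge9w_m$. This gives the first item.

Off $\mathcal B$, write $w=w_m$. Since $\sigma_a\le u_a\le\sigma_a+2w$, the stopping rule gives $Tw\le8m(\Sigma+4w)$. Therefore

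$$T\le8m\Sigma/w+32m\lesssim\Sigma h^3\log T=\log T/(\underline\pi\,\underline\sigma^2).$$

Arm $a$ receives at least $(T-2m-2)u_a/(u_0+u_1)$ new rounds. So the conditional mean squared error is at most $\Sigma(\Sigma+4w)/(T-2m-2)$. Using $2m+2\le T/4$,

$$\mathfrak R_T^{\rm pil}\lesssim m\Sigma^2+T\Sigma w\lesssim m\Sigma^2+\Sigma\sqrt{m\log T}\lesssim\Sigma^2h^2\log T.\qquad∎$$

### A.3 Proof of Lemma 5.2

Condition on a pilot in $\mathcal E\cap\mathcal B$, so that $h^2\le m\le n/20$ and $m\asymp h^2\log T$. By symmetry, take $\ell=1$ and $f=0$. Write $\xi=O_*(v)$ if $\|\xi\|_p\le C_pv$ for every $p<\infty$, with $C_p$ depending only on $p$.

Let $S_a$ be the sum of the residuals in block $a$. Define

$$Z=S_0+S_1,\qquad \epsilon_a=\tfrac12\langle z^2-1\rangle_a,\qquad r_a=T\pi_a/N_a-1 .$$

In the follower's block, let

$$y=\frac{\phi(X)-\mathbb E\phi(X)}{2\sigma_0^2}=\frac{z^2-1}2+\frac{2\mu_0-\tilde c_0-1/2}{2\sigma_0}\,z .$$

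These are martingale differences with $|y|\lesssim h^2$. By Lemma D.1 and the triangle inequality, their conditional variance is at most $\kappa'\lesssim h^2$.

**Step 1: moments.** Inequality (C1) gives $\bar z_{a,i}=O_*(i^{-1/2})$ and $\bar y_{0,i}=O_*(hi^{-1/2})$ for $i\ge m$. The second bound also holds for running means of $z^2-1$. By Minkowski's inequality,

$$S_a=O_*(\sqrt n),\qquad \langle z\rangle_a=O_*(n^{-1/2}),\qquad \epsilon_a,\ \langle y\rangle_0=O_*(hn^{-1/2}).$$

The ratio $\hat\sigma_a/\sigma_a$ is $(1+2\epsilon_a-\langle z\rangle_a^2)^{1/2}$, projected onto an interval that contains $[0.9,1.09]$ and lies in $[0.7,1.4]$. This projected square root of $x$ differs from $1+(x-1)/2$ by at most $C(x-1)^2$. Hence $\hat\sigma_a/\sigma_a=1+\epsilon_a+O_*(h^2/n)$. Since $N_a\ge n$, it follows that

$$r_1=\pi_0(\epsilon_0-\epsilon_1)+O_*(h^2/n),\qquad r_0=\pi_1(\epsilon_1-\epsilon_0)+O_*(h^2/n).\tag{A1}$$

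Also $|T\pi_a-N_a|\lesssim1+T\pi_0\pi_1\sum_b|\hat\sigma_b/\sigma_b-1|$ and $T\pi_0\pi_1\asymp n$. Thus

$$\mathbb E[N_ar_a^2]\lesssim h^2,\qquad |\mathbb Er_a|\lesssim h^2/n.\tag{A2}$$

Let $\mathcal M=\sum_{i=m+1}^nz_{0,i}\bar y_{0,i-1}$. Then

$$\mathbb E\mathcal M=\mathbb E[Z\mathcal M]=0,\qquad \mathbb E\mathcal M^2\le\kappa'\log T,\qquad \|\mathcal M\|_4\lesssim h\sqrt{\log T}.\tag{A3}$$

Indeed, the residuals have conditional variance exactly one. So $\mathbb E[Z\mathcal M]=\sum_i\mathbb E\bar y_{0,i-1}=0$ and $\mathbb E\mathcal M^2\le\kappa'\sum_{i=m}^{n-1}1/i$. The fourth-moment bound follows from (C1), because $\|\sum_i\bar y_{0,i-1}^2\|_2\lesssim h^2\log T$ and $\sum_i\mathbb E[z_{0,i}^4\bar y_{0,i-1}^4]\lesssim h^6/m\le h^4$.

**Step 2: decomposition.** Projection onto $[-1,1]$ cannot increase the error, so we analyze (2). Its error times $T/\Sigma$ is $P+Z+U+\sum_a(1+r_a)S_a'$. Here $S_a'$ sums the completion residuals of arm $a$, and

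$$U=\sum_ar_a(P_a+S_a)+\frac{\hat\sigma_0(\hat\gamma_1-\hat\gamma_0)-\hat\Sigma\hat{\mathcal K}}\Sigma .$$

Given the blocks, the $S_a'$ are centered and uncorrelated, with variances $N_a-n-m$. We also have $\sum_aN_ar_a=0$ and $(1+r_a)^2\ge1+2r_a$. Expanding the square gives

$$\begin{aligned}\Sigma^{-2}\mathfrak R_T^{\rm pil}\le{}&P^2-2m+\sum_a\mathbb E[N_ar_a^2-2mr_a]+\mathbb EU^2+2P\,\mathbb EU\\&+2\,\mathbb E[ZU-n(r_0+r_1)].\end{aligned}\tag{A4}$$

By (A2), the sum over $a$ is $O(h^2)$.

**Step 3: expansion of $U$.** The coefficients of the $X_{0,i}$ in $\hat{\mathcal K}$ sum to zero. Therefore

$$\hat{\mathcal K}=\frac{\sigma_0^3}{\hat\sigma_0^3}\Big(\mathcal M-\Big(S_0-\sum_{i\le m}z_{0,i}\Big)\langle y\rangle_0\Big).$$

Expanding the third central moment gives

$$\hat\gamma_a=\frac{\sigma_a^3}{\hat\sigma_a^3}\big(\langle z^3\rangle_a-3\langle z\rangle_a\langle z^2\rangle_a+2\langle z\rangle_a^3\big).$$

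Each ratio of an estimated to a true standard deviation is $1+O_*(h/\sqrt n)$. Moreover $\langle z^2\rangle_a=O_*(1)$ and $|\langle z^3\rangle_a|\le h\langle z^2\rangle_a$. Step 1 now gives $U=U^\circ-\mathcal M+\mathrm{Rem}$, where

$$U^\circ=\sum_ar_aS_a+\pi_0\big(\langle z^3\rangle_1-\langle z^3\rangle_0\big)+S_0\langle y\rangle_0=O_*(h),\qquad \|\mathrm{Rem}\|_2\lesssim\zeta h\sqrt{m/n}.$$

By (A3) and Cauchy–Schwarz, each of $\mathbb EU^2-\kappa'\log T$, $|P\,\mathbb EU|$ and $|\mathbb E[Z(U-U^\circ)]|$ is at most $C\zeta^2h^2\sqrt{\log T}$.

**Step 4: cancellation.** It remains to bound $\mathbb E[ZU^\circ-n(r_0+r_1)]$. Write $\langle\varphi\rangle_b=\sum_t\alpha_t\varphi(X_t)$, summing over block $b$. The weights $\alpha_t$ are deterministic and nonnegative, and they sum to one. Let $S_{a,t}$ and $Z_t$ be the running sums over the blocks, and set

$$I_{ab}=\tfrac12\sum_{t\in\text{block }b}\alpha_t\,\mathbb E[S_{a,t-1}z_t^3].$$

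Block 1 comes first, so $I_{01}=0$.

The variable $V_a=ZS_a-n$ is the final value of a martingale. Its increments are $(Z_{t-1}+S_{a,t-1})z_t+z_t^2-1$ in block $a$, and $S_{a,t-1}z_t$ in the other block. Summing covariances of increments gives, up to errors $O(h^2)$,

$$\mathbb E[\epsilon_1V_1]=2I_{11},\quad \mathbb E[\epsilon_1V_0]=0,\quad \mathbb E[\epsilon_0V_1]=I_{10},\quad \mathbb E[\epsilon_0V_0]=2I_{00}+I_{10}.$$

Similarly, $\mathbb E[\langle z\rangle_0V_0]=\sum_t\alpha_t\mathbb Ez_t^3=O(h)$. Thus, again up to $O(h^2)$,

$$\mathbb E[ZS_0\langle y\rangle_0]=\mathbb E[V_0\langle y\rangle_0]=2I_{00}+I_{10},\qquad \mathbb E[Z\langle z^3\rangle_b]=2I_{0b}+2I_{1b}.$$

Finally, use (A1) and $\|V_a\|_2\lesssim n$. Up to $O(h^2)$, the quantity $\mathbb E[ZU^\circ-n(r_0+r_1)]$ equals

$$\pi_0(I_{10}-2I_{11})-\pi_1(2I_{00}+I_{10})+2\pi_0(I_{11}-I_{00}-I_{10})+(2I_{00}+I_{10}).$$

This is zero because $\pi_0+\pi_1=1$. Substituting into (A4) proves the lemma. ∎

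## Appendix B: Proof of Theorem 5.4

We construct a prior over environments whose skewness reacts to past residuals, and bound the Bayes risk. Constants in this appendix may depend on the construction, but not on $T$.

### B.1 A family of outcome laws

For a law with standardized outcome $z$, define

$$g=\tfrac12\mathbb Ez^3,\qquad \chi=\tfrac14\big(\mathbb Ez^4-1-(\mathbb Ez^3)^2\big).$$

For each arm, add a small fourth atom to the law in Lemma D.1. This gives a law $q_a^\circ$ whose mean, standard deviation and $\chi$ are arbitrarily close to the given $\mu_a,\sigma_a,\kappa_a$.

The positive laws on these four points have the form $q(x)\propto\exp(\eta_1x+\eta_2x^2+\lambda x^3)$. The covariance matrix of $(X,X^2)$ is nonsingular. Hence $(\mu,\theta,\lambda)$, with $\theta=\log\sigma$, are smooth coordinates near $q_a^\circ$. The first three moments are also smooth coordinates, so $\partial_\lambda g\ne0$.

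Let $y=\partial_\theta\log q$. Then

$$\sigma\,\partial_\mu\log q+gy=z,\qquad \mathbb Ey=\mathbb E[yz]=0,\qquad \mathbb Ey^2=1/\chi.\tag{B1}$$

For the first identity, move $\eta_1$ at speed $1/\sigma$. This has score $z$, fixes $\lambda$, and moves $(\mu,\theta)$ with velocity $(\sigma,g)$. For the others, note that $y$ is a quadratic polynomial. Differentiating moments shows that it is orthogonal to $1$ and $z$, and that $\mathbb E[yz^2]=2$. Thus $y=(z^2-1-2gz)/(2\chi)$.

Differentiating $\mathbb Ey=0$ also gives

$$\mathbb E[(\sigma\partial_\mu+g\partial_\theta)y]=0,\qquad \mathbb E[\partial_\theta y]=-1/\chi.\tag{B2}$$

Draw $\vartheta=(\mu_a,\theta_a,\lambda_a)_{a=0,1}$ from a density $\varpi$ on a small fixed box centered at $(q_0^\circ,q_1^\circ)$. Take $\varpi$ to be a product of rescaled bumps $\exp(-1/(1-x^2))$, so that $\nabla\log\varpi$ has all moments. From now on, $\sigma_a,\Sigma,\pi_a,\chi_a$ are functions of $\vartheta$, and $\mathbb E$ includes the prior.

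Let $\beta_a$ be the value of $\chi/\partial_\lambda g$ at $q_a^\circ$, and put $k_a=\beta_a\partial_\lambda g(\mu_a,\theta_a,\lambda_a)$. Then $k_a=\chi_a$ at the center of the box.

### B.2 The environments

Fix $\varepsilon\in(0,1/20)$. Put $\rho=T^{-\varepsilon}$ and $n_0=\lceil\rho^{-10}\rceil$.

Let $t_{-1}=0$, and let $t_0$ be the first round at which both arms have at least $n_0$ plays. For $j\ge1$, let $t_j$ be the first round at which some count reaches $1+\rho$ times its value at $t_{j-1}$. Cap all these times at $T$. Then $t_J=T$ for a deterministic $J=O(\rho^{-1}\log T)$.

*Epoch* $j$ is $(t_{j-1},t_j]$. A subscript $j$ denotes a value at time $t_j$, and $\mathrm dx_j=x_j-x_{j-1}$. Let $N_{a,j},S_{a,j},\bar z_{a,j}$ be the count, residual sum and residual mean of arm $a$. Define

$$Z_j=S_{0,j}+S_{1,j},\quad p_j=\frac{N_{1,j}}{t_j},\quad H_j=\frac{N_{0,j}N_{1,j}}{t_j},\quad M_j=S_{1,j}-p_jZ_j=H_j(\bar z_{1,j}-\bar z_{0,j}).$$

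Let $\hat g_a$ be the average of $z^3/2$ over the first $n_0$ plays of arm $a$, and let $\varsigma_a=2a-1$. Set

$$\psi_{a,j}=\bar z_{a,j}-\tfrac12\hat g_a\bar z_{a,j}^2,\qquad \widetilde M_j=H_j(\psi_{1,j}-\psi_{0,j}),\qquad \Gamma_{a,j}=-\varsigma_a\beta_a\frac{\mathrm d\widetilde M_j}{N_{a,j-1}}.$$

Starting from $\lambda_{a,-1}=\lambda_{a,0}=\lambda_a$, update

$$\lambda_{a,j}=\lambda_{a,j-1}+\rho^2\tanh(\Gamma_{a,j}/\rho^2),\qquad j\ge1.$$

In epoch $j$, the conditional outcome law of arm $a$ is $q(\cdot\,;\mu_a,\theta_a,\lambda_{a,j-1})$. Since $|\lambda_{a,j}-\lambda_a|\le J\rho^2\to0$, these laws stay in a compact part of the chart for large $T$. Their means and variances never change. So each $\vartheta$ defines an environment in $\mathcal V$. Write $g_{a,j}=g(\mu_a,\theta_a,\lambda_{a,j})$.

If $t_0=T$, no update is made and all sums over $j\ge1$ are taken to be zero. The estimates below that involve counts are on the event $\{t_0<T\}$.

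**Basic estimates.** Write $\xi\prec v$ if, for each $p<\infty$, we have $\|\xi/v\|_p\le(\log T)^{O(1)}$ uniformly in the indices. Such bounds can be multiplied, and a sum over epochs costs a factor $\rho^{-1}$. By construction, for $j\ge1$,

$$n_0/2\le H_{j-1}\le H_j\le N_{a,j},\qquad \mathrm dN_{a,j}\le2\rho N_{a,j-1},\qquad \mathrm dH_j\le2\rho H_{j-1}.$$

Let $Q_{a,j}$ and $L_{a,j}$ be the sums of the scores $y$ and $\partial_\lambda\log q$ over plays of arm $a$, each evaluated at the law then in force. Given $\vartheta$, these are sums of bounded martingale differences. Apply Azuma's inequality with a union bound over intervals of plays. This gives $S_{a,j},Q_{a,j},L_{a,j}\prec N_{a,j}^{1/2}$. For $j\ge1$, their increments are $\prec(\rho N_{a,j})^{1/2}$. It also gives $\hat g_a-g_{a,0}\prec\rho^5$.

With sums over epoch $j$, let $B_j=\sum_t(A_t-p_{j-1})z_t$. Direct algebra gives

$$\mathrm dM_j=B_j-Z_j\,\mathrm dp_j,\quad t_j\,\mathrm dp_j=\sum_t(A_t-p_{j-1}),\quad \mathrm dH_j=\sum_t(A_t-p_{j-1})^2-t_j(\mathrm dp_j)^2.\tag{B3}$$

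Since $H=(1-p)N_1=pN_0$, we obtain

$$|\mathrm dp_j|\le2\rho H_j/t_j\le\rho,\qquad B_j,\ \mathrm dM_j\prec(\rho H_j)^{1/2},\qquad \widetilde M_j-M_j\prec1.$$

Hence $\Gamma_{a,j}\prec N_{a,j}^{-1/2}$, and for $0\le i\le j$,

$$\lambda_{a,j}-\lambda_{a,i-1},\ \ g_{a,j}-g_{a,i-1}\prec\rho^{-1}N_{a,i}^{-1/2}\le\rho^4.\tag{B4}$$

Taylor's theorem and $|\tanh x-x|\le x^2$ now give

$$\mathrm dg_{a,j}+\varsigma_ak_a\,\mathrm dM_j/N_{a,j-1}\prec\rho^3N_{a,j}^{-1/2}.\tag{B5}$$

### B.3 Integration by parts

Let $\mathrm{Lik}_j$ be the product of the outcome probabilities up to $t_j$. Let a vector field $V$ and a function $\Psi$ be smooth in $\vartheta$. Both may depend on the data up to $t_j$. Then

$$\mathbb E[\Psi\,\delta_j(V)]=-\mathbb E[V\Psi],\qquad \delta_j(V)=\operatorname{div}V+V\log(\varpi\,\mathrm{Lik}_j).\tag{B6}$$

To see this, integrate by parts in $\vartheta$ for each of the finitely many stopped histories. For a fixed history, the assignment probabilities, counts and epoch ends do not depend on $\vartheta$.

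For fixed data, $\lambda_{a,j}-\lambda_a$ depends only on the means and standard deviations. Hence $\vartheta\mapsto(\mu_a,\theta_a,\lambda_{a,j})_a$ is a change of coordinates with unit Jacobian. In these new coordinates, define

$$D_j=\sum_a(\sigma_a\partial_{\mu_a}+g_{a,j}\partial_{\theta_a}),\qquad Y_{b,j}=\partial_{\theta_b}.$$

Both fields have bounded divergence and annihilate $\lambda_{0,j}$ and $\lambda_{1,j}$. Also $D_jz_t=-1-g_{A_t,j}z_t$. Put

$$F_j=\sum_a\varsigma_ak_a\frac{Q_{a,j}}{N_{a,j-1}}\prec H_j^{-1/2},\qquad W_j=-\sum_{i=1}^jF_i\,\mathrm dM_i\prec\rho^{-1}.$$

**Lemma B.1.** *For $i\le j$:*

1. $\delta_j(D_j)=Z_j+W_j+\Xi_j$, *where* $\|\Xi_j\|_2=O(1)$.
2. $\delta_j(Y_{b,j})-Q_{b,j}\prec\rho^{-2}$.
3. $D_jQ_{a,i}\prec\rho^{-2}N_{a,i}^{1/2}$ *and* $Y_{b,j}Q_{a,j}+\mathbb I[a=b]N_{a,j}/\chi_a\prec\rho^3(N_{a,j}N_{b,j})^{1/2}$.
4. $D_jk_a,\ Y_{b,j}k_a\prec1$; $\ D_jM_i\prec H_i^{1/2}$; $\ D_jF_i\prec\rho^{-2}H_i^{-1/2}$; *and* $D_jW_i\prec\rho^{-3}$.

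*Proof.* Both $\hat g_a$ and $D_j\hat g_a$ are bounded. Thus

$$D_j\psi_{a,i}=-1+(\hat g_a-g_{a,j})\bar z_{a,i}+O(\bar z_{a,i}^2).$$

The constant cancels between the arms, so (B4) gives $D_j\widetilde M_i\prec\rho^4H_i^{1/2}$. Direct differentiation gives $Y_{b,j}\widetilde M_i\prec H_i^{1/2}$. Now write $\lambda_{a,i-1}=\lambda_{a,j}-\sum_{l=i}^j\mathrm d\lambda_{a,l}$ and use $|\tanh'|\le1$. This yields

$$D_j\lambda_{a,i-1}\prec\rho^3N_{a,i}^{-1/2},\qquad Y_{b,j}\lambda_{a,i-1}\prec\rho^{-1}N_{a,i}^{-1/2}.\tag{B7}$$

Taking $i=0$ shows that the prior terms in both scores are bounded in $L^2$. It also gives the bounds on the derivatives of $k_a$.

By (B1),

$$D_j\log\mathrm{Lik}_j=Z_j+\sum_a\sum_{i=0}^j\big[(g_{a,j}-g_{a,i-1})\,\mathrm dQ_{a,i}+(D_j\lambda_{a,i-1})\,\mathrm dL_{a,i}\big].$$

The terms containing $L$ have total $\prec\rho^2$. Summation by parts turns the terms containing $Q$ into $\sum_a\sum_{i=1}^jQ_{a,i}\,\mathrm dg_{a,i}$. By (B5), this differs from $W_j$ by a term $\prec\rho^2$. This proves item 1.

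Item 2 follows from (B7) and

$$Y_{b,j}\log\mathrm{Lik}_j=Q_{b,j}+\sum_{a,i}(Y_{b,j}\lambda_{a,i-1})\,\mathrm dL_{a,i}.$$

For a play of arm $a$ in epoch $l\le i$,

$$D_jy=(\sigma_a\partial_\mu+g_{a,l-1}\partial_\theta)y+O\big(|g_{a,j}-g_{a,l-1}|+|D_j\lambda_{a,l-1}|\big).$$

By (B2), the first terms are bounded martingale differences. By (B4) and (B7), the others have total $\prec\rho^{-2}N_{a,i}^{1/2}$. The same argument applies to

$$Y_{b,j}y=\mathbb I[a=b]\,\partial_\theta y+O(|Y_{b,j}\lambda_{a,l-1}|).$$

Here the conditional mean of $\partial_\theta y$ differs from $-1/\chi_a$ by a term $\prec\rho^4$, by (B2) and (B4). This proves item 3.

Finally, $D_jM_i=H_i(g_{0,j}\bar z_{0,i}-g_{1,j}\bar z_{1,i})$. The rest of item 4 follows from the product rule. ∎

### B.4 Two second moments

Let $\Lambda_a=\sum_{j=1}^J\mathrm dH_j/N_{a,j-1}$. Since $1/N_0+1/N_1=1/H$, on $\{t_0<T\}$ we have

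$$\log(H_J/H_0)\le\Lambda_0+\Lambda_1=\sum_{j=1}^J\frac{\mathrm dH_j}{H_{j-1}}\le(1+2\rho)\log T.\tag{B8}$$

This holds whatever the order in which the arms are played.

**Lemma B.2.** *We have*

$$\mathbb E[g_{a,J}S_{a,J}]=-\mathbb E[k_a\Lambda_a]+o(1),\qquad \mathbb EW_J^2=\sum_a\mathbb E[k_a^2\Lambda_a/\chi_a]+o(1).$$

*Proof.* Write $\approx$ for equality up to $\rho^{3/2}(\log T)^{O(1)}$. Such errors sum to $o(1)$ over the epochs. Suppose $\Psi\prec\rho^4$. Applying (B6) to $\Psi\,\mathrm dp_j$ and using (B3) and Lemma B.1(1) gives

$$\mathbb E[\Psi\,\mathrm dM_j]\approx\mathbb E[\Psi B_j]+\mathbb E[\mathrm dp_j\,D_j\Psi].\tag{B9}$$

The omitted term is $\mathbb E[\Psi\,\mathrm dp_j(W_j+\Xi_j)]$.

*First identity.* Given $\vartheta$, the process $S_a$ is a martingale. So $\mathbb E[g_{a,J}S_{a,J}]=\sum_{j\ge1}\mathbb E[S_{a,j}\,\mathrm dg_{a,j}]$. Use (B5), and then (B9) with $\Psi=k_aS_{a,j}/N_{a,j-1}$:

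$$\mathbb E[S_{a,j}\,\mathrm dg_{a,j}]\approx-\varsigma_a\,\mathbb E\Big[\frac{k_a}{N_{a,j-1}}\big((a-p_{j-1})\,\mathrm dN_{a,j}-N_{a,j}\,\mathrm dp_j\big)\Big].$$

The inner expression is the increment of $(a-p)N_a=\varsigma_aH$. Summing over $j$ proves the first identity.

*Second identity.* Expand

$$\mathbb EW_J^2=\sum_j\Big(\mathbb E[F_j^2(\mathrm dM_j)^2]-2\,\mathbb E[W_{j-1}F_j\,\mathrm dM_j]\Big).$$

For the cross term, take $\Psi=W_{j-1}F_j\prec\rho^4$. It is affine in the increments $\mathrm dQ_{a,j}$, with coefficients determined by $\vartheta$ and the history at $t_{j-1}$. Since $\mathbb E[yz]=0$, we get $\mathbb E[\Psi B_j]=0$. Also $D_j\Psi\prec\rho^2$ by Lemma B.1. So (B9) shows that the cross term is $\approx0$.

For the diagonal term, let $\bar F_j$ be $F_j$ with $Q_{a,j-1}$ in place of $Q_{a,j}$. Then $F_j^2-\bar F_j^2\prec\rho^{1/2}/H_j$. Apply (B9) first with $\Psi=\bar F_j^2\,\mathrm dM_j$, for which $D_j\Psi\prec\rho^3$. Apply it again with $\Psi=\bar F_j^2B_j$, for which $D_j\Psi+\bar F_j^2t_j\,\mathrm dp_j\prec\rho^3$. Using (B3), we obtain

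$$\begin{aligned}\mathbb E[F_j^2(\mathrm dM_j)^2]&\approx\mathbb E[\bar F_j^2B_j\,\mathrm dM_j]\approx\mathbb E\big[\bar F_j^2\big(B_j^2-t_j(\mathrm dp_j)^2\big)\big]\\&=\mathbb E[\bar F_j^2\,\mathrm dH_j]\approx\mathbb E[F_j^2\,\mathrm dH_j].\end{aligned}$$

Expand $F_j^2$ as a sum over $a,b$. For each term, apply (B6) with $V=Y_{b,j}$ and

$$\Psi=\frac{k_ak_bQ_{a,j}\,\mathrm dH_j}{N_{a,j-1}N_{b,j-1}}\prec\rho^6.$$

Lemma B.1(2–4) and $N_{a,j}/N_{a,j-1}=1+O(\rho)$ give

$$\mathbb E[\Psi Q_{b,j}]\approx\mathbb I[a=b]\,\mathbb E\Big[\frac{k_a^2\,\mathrm dH_j}{\chi_aN_{a,j-1}}\Big].$$

Summing over $a,b,j$ proves the second identity. ∎

### B.5 Completing the proof

**The Bayes regret.** Put $G=\delta_J(D_J)$ and $Z=Z_J$. We have $\mathbb EZ^2=T$, and (B6) gives $\mathbb E[GZ]=T+\sum_a\mathbb E[g_{a,J}S_{a,J}]$. Let $\bar\kappa_a=2k_a-k_a^2/\chi_a$. By Lemmas B.1 and B.2 and (B8),

$$\mathbb EG^2=2\,\mathbb E[GZ]-T+\mathbb E(W_J+\Xi_J)^2=T-\sum_a\mathbb E[\bar\kappa_a\Lambda_a]+O(\sqrt{\log T}).$$

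Let $e=T(\widehat\Delta-\Delta)/\Sigma$ and $\varphi=D_J\log\Sigma=\sum_a\pi_ag_{a,J}$. Then $D_Je=-T-e\varphi$, so (B6) gives $\mathbb E[e(G-\varphi)]=T$. Both $\varphi$ and $D_J\varphi$ are bounded, so (B6) also gives $\mathbb E(G-\varphi)^2=\mathbb EG^2+O(1)$. Therefore

$$\mathbb E[\mathfrak R_T/\Sigma^2]=\mathbb Ee^2-T=\sum_a\mathbb E[\bar\kappa_a\Lambda_a]+\mathbb E(e-G+\varphi)^2+O(\sqrt{\log T}).\tag{B10}$$

Take the fourth atoms and the box small enough. Then $\bar\kappa_a$, $\pi_a$ and $\Sigma$ are uniformly as close as we wish to the values $\kappa_a>0$, $\pi_a$ and $\Sigma$ in the theorem.

**Low regret forces the Neyman proportions.** Suppose $\sup_{\mathcal V}\mathfrak R_T\le O(\log T)$. Then (B10) and Lemma B.2 give $\|e-Z\|_2=O(\sqrt{\log T})$.

Take $V=\sigma_1\partial_{\mu_1}$ in the original coordinates. We have $V\widetilde M_j=O(H_j)$, so $V\lambda_{a,j}=O(J)$. Hence $V\log\mathrm{Lik}_J$ is a sum of $T$ martingale differences of size $O(J)$, and $\|\delta_J(V)\|_2=O(J\sqrt T)$. Moreover, $V(e-Z)=N_{1,J}-T\pi_1$.

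Apply (B6) to $\Psi=(e-Z)\operatorname{sign}(N_{1,J}-T\pi_1)$. This is valid because we integrate only in $\mu_1$, and the sign does not depend on $\mu_1$ for fixed data. Cauchy–Schwarz gives

$$\mathbb E\,|N_{1,J}/T-\pi_1|=O\big(J\sqrt{(\log T)/T}\big).\tag{B11}$$

**Part (a).** It suffices to consider subsequences on which $\sup_{\mathcal V}\mathfrak R_T\le O(\log T)$. By (B11), with probability tending to one, $t_0<T$ and $H_J\ge cT$ for a fixed $c>0$. Also $H_0\le n_0$. On this event, (B8) gives

$$\Lambda_0+\Lambda_1\ge(1-10\varepsilon)\log T-O(1).\tag{B12}$$

Substitute this into (B10), using $\Lambda_a\ge0$. Letting $\varepsilon$, the box and the fourth atoms shrink proves (a).

**Part (b).** We may assume that the limit superior is finite. Then, for large $T$, we have $\sup_{\mathcal V}\mathfrak R_t\le O(\log T)$ uniformly over $t\in[n_0,T]$.

Repeat the argument with the epochs capped at $t$, keeping the same $\rho$ and $n_0$. The law of the first $t$ rounds is unchanged, because the allocation rule does not depend on the horizon. All estimates hold uniformly, since they use only $t\le T$. Writing $p(t)$ for the treated fraction at time $t$, (B11) becomes

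$$\mathbb E|p(t)-\pi_1|=O\big(J\sqrt{(\log T)/t}\big)\le\rho^4(\log T)^{O(1)}.$$

Apply Markov's inequality at level $\rho$ on a grid of $O(J)$ times covering $[n_0,T]$, with successive ratios $1+O(\rho)$. With probability tending to one, $p(t)=\pi_1+O(\rho)$ throughout this interval.

Since $H/N_1=1-p$ and $H/N_0=p$, on this event

$$\Lambda_a=(\pi_{1-a}+O(\rho))(\Lambda_0+\Lambda_1).$$

Combine this with (B10) and (B12), and take the same limits as in (a). ∎

## Appendix C: Concentration Results

Besides Azuma's inequality, we use two standard bounds for martingale differences $d_k$. The Burkholder–Rosenthal inequality (Burkholder, 1973) states that, for $p\ge2$,

$$\Big\|\sum_kd_k\Big\|_p\le C_p\Big(\Big\|\sum_k\mathbb E[d_k^2\mid\mathcal F_{k-1}]\Big\|_{p/2}^{1/2}+\big\|\max_k|d_k|\big\|_p\Big).\tag{C1}$$

If $|d_k|\le1$ and the conditional variances are at most $\sigma^2$, Freedman's inequality (Freedman, 1975) gives

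$$\mathbb P\Big(\Big|\frac1i\sum_{k\le i}d_k\Big|>\sigma\sqrt{2x/i}+x/i\Big)\le2e^{-x}.\tag{C2}$$

The next lemma is a fixed-horizon form of the standard-deviation bound used by Neopane et al. (2025).

**Lemma C.1.** $\mathbb P(\mathcal E^c)\le4T^{-3}$.

*Proof.* Fix an arm and $i\le T/2$. Apply (C2) with $x=4\log T$ to $\xi=X-\mu$ and to $\xi^2-\sigma^2$, setting both differences to zero after the pilot ends.

Put $u=\sqrt{x/i}$. If both bounds hold and $i\le m$, then

$$|\bar\xi|\le\min\{1,u+u^2\}\le2u,\qquad |\overline{\xi^2}-\sigma^2|\le\sqrt2\sigma u+u^2.$$

Considering $\sigma\ge u$ and $\sigma<u$ separately gives $|(\overline{\xi^2})^{1/2}-\sigma|\le3u$. Since $|\tilde\sigma-(\overline{\xi^2})^{1/2}|\le|\bar\xi|$, we get $|\tilde\sigma-\sigma|\le5u=w_i$. A union bound over the arms and over $i$ finishes the proof. ∎

## Appendix D: Misc. Results

**Lemma D.1.** *Let $X\in[0,1]$ have mean $\mu$ and variance $\sigma^2>0$, and define $s,\kappa,c$ as in Section 3. Then*

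$$\mathbb V[X^2-(c+\tfrac12)X]\le4\sigma^4\kappa.$$

*If $s<1$, there is a positive law on $\{0,c,1\}$ with this mean and variance for which $\frac14(\mathbb Ez^4-1-(\mathbb Ez^3)^2)=\kappa$.*

*Proof.* Put $v=\mu(1-\mu)$. For every real $b$,

$$\big(x^2-(b+\tfrac12)x\big)^2+x(1-x)(x-b)^2=(\tfrac14-b)x^2+b^2x.$$

Take expectations, subtract the squared mean of $X^2-(b+\frac12)X$, and complete the square in $b$. This gives

$$\mathbb V[X^2-(b+\tfrac12)X]=4\sigma^4\kappa+v(b-c)^2-\mathbb E[X(1-X)(X-b)^2].$$

Setting $b=c$ proves the inequality.

If $s<1$, give the points $0,c,1$ the masses

$$\frac{s(1-\mu)}{2c},\qquad \frac{v(1-s)}{c(1-c)},\qquad \frac{s\mu}{2(1-c)}.$$

These are positive, sum to one, and give the required mean and variance. Under this law, the variance above equals $4\sigma^4\kappa+\sigma^2(b-c)^2$. By linear regression of $X^2$ on $X$, its minimum over $b$ also equals $\sigma^4(\mathbb Ez^4-1-(\mathbb Ez^3)^2)$. ∎
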